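# Fast Signal Recovery from Saturated Measurements with Unreliable or Discarded Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A saturated measurement carries only a sign, and the linear loss is a cheap way to use it. We ask what these signs are worth when the unsaturated measurements already determine the signal. Consider a $K$-sparse unit vector in $\mathbb R^N$ and Gaussian measurements that saturate at $\pm\tau$. With unlimited computation, exact recovery takes $\Theta(K/\tau)$ measurements, with or without the signs. If the signs are flipped at random and retain a correlation $\lambda$, we show that $N^{O(r)}$ linear programs recover the signal exactly from on the order of
$$\frac{K\log N}{\min\{\tau,\ \lambda^2+\tau^3+r\tau/K\}}$$
measurements. For $K\le N^{1/2-\varepsilon}$, we prove a lower bound against polynomial tests of degree of order $r\log N$ that matches the second term up to a constant. In this model of computation, saturation rejection costs a factor $\min\{\tau^{-2},K\}$, and the linear loss removes the whole cost once $\lambda\ge\sqrt\tau$. We also give matching bounds for adversarial flips.

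## I. Introduction

A detector with a limited range reports small inputs exactly and large inputs only by their sign. Let $\bar{\mathbf x}\in\mathbb R^N$ be a $K$-sparse signal, let $\phi_1,\dots,\phi_M$ be the rows of the sensing matrix $\mathbf\Phi$, and put $g_i=\phi_i^\top\bar{\mathbf x}$. With the range $(-\tau,\tau)$, the data split into two parts:

1. The unsaturated part has $M_1$ rows $\mathbf\Phi_1$, for which $|g_i|<\tau$. We observe $y_i=g_i$ and set $s_i=0$. These observations form $\mathbf y_1$.
2. The saturated part has $M_2$ rows $\mathbf\Phi_2$, for which $|g_i|\ge\tau$. We observe $y_i=\tau s_i$ with $s_i\in\{-1,1\}$. These signs form $\mathbf s_2$, and a *flip* is an index with $s_i\ne\operatorname{sign}(g_i)$.

Saturation rejection uses the first part only [2], [3]. Saturation consistency adds the second part through constraints or the hinge loss [2], [4]–[6]. He, Huang, Liu and Yan [1] use instead the linear loss $-\mathbf s_2^\top\mathbf\Phi_2\mathbf x$ from one-bit compressive sensing [7], which is fast and tolerates flips. Their $\ell_1$ error bound is proportional to $1/\lambda$, where $\lambda=\mathbb E[s_ig_i]$.

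That bound diverges as the signs become unreliable. Yet $2K$ unsaturated measurements determine $\bar{\mathbf x}$ without any signs. This letter therefore asks: *are the signs needed at all, and how reliable must they be?*

The question matters when $\tau$ is small compared with $\|\bar{\mathbf x}\|_2$, and earlier results leave it open there. Exact recovery in [4] requires a signal of small magnitude. The efficient method of [3] assumes that a constant fraction of the measurements is unsaturated. Abdalla et al. [8] prove stable injectivity on sparse vectors in the unit ball with $O(\tau^{-1}\log(1/\tau)K\log(eN/K))$ measurements, and with $\tau^{-3}$ in place of $\tau^{-1}$ for effectively sparse vectors. Their theorems assume correct signs and do not address running time.

We find that the value of the signs is computational. For small $\tau$, the rows of $\mathbf\Phi_1$ are almost orthogonal to $\bar{\mathbf x}$. Rejection then leaves the task of finding a sparse vector near the kernel of a matrix, which becomes easy once a rough direction is known. Such a direction can come from the signs, from the small values $\mathbf y_1$, or from guessing $r$ coordinates. These sources give the terms $\lambda^2$, $\tau^3$ and $r\tau/K$, and our lower bound shows that low-degree polynomials have no further source.

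Gaps between $K$ and $K^2$ samples are known for negatively spiked sparse PCA [9], [10], which is the closest earlier problem, and for some sparse nonlinear regressions [11], [12]. We use the low-degree method [13] with the Hermite expansion for single-index models from [14]. The trade-off in $r$ parallels the one for sparse PCA [15]. Our contribution is the joint dependence on sparsity, saturation level and sign reliability, from above and below.

## II. Sparse Signal Recovery with Unreliable Signs

For $\mathbf w\in\mathbb R^N$, consider the linear program
$$\operatorname*{minimize}_{\mathbf z\in\mathbb R^N,\ t\in\mathbb R}\ \|\mathbf z\|_1\qquad\text{s.t.}\quad\mathbf\Phi_1\mathbf z=t\,\mathbf y_1,\quad\mathbf w^\top\mathbf z=1.\tag{1}$$
We say that (1) *recovers* $\bar{\mathbf x}$ if its unique solution is $(\bar{\mathbf x},1)/\mathbf w^\top\bar{\mathbf x}$, so that $\mathbf z/t=\bar{\mathbf x}$. Similar programs are used to find sparse vectors in subspaces [16], [17] and in phase-only sensing [18].

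For $\mathbf w=\mathbf\Phi_2^\top\mathbf s_2$, (1) is a parameter-free form of the linear loss. Indeed, suppose that it recovers $\bar{\mathbf x}$ and $\mathbf w^\top\bar{\mathbf x}>0$. Then $\bar{\mathbf x}$ uniquely minimizes $\|\mathbf x\|_1-\gamma\,\mathbf s_2^\top\mathbf\Phi_2\mathbf x$ subject to $\mathbf\Phi_1\mathbf x=\mathbf y_1$, for $\gamma=\|\bar{\mathbf x}\|_1/\mathbf w^\top\bar{\mathbf x}$.

**Assumption 1.** The entries of $\mathbf\Phi$ are independent $\mathcal N(0,1)$ variables, independent of $\bar{\mathbf x}$. Moreover, $\|\bar{\mathbf x}\|_0\le K$, $\|\bar{\mathbf x}\|_2=1$, $0<\tau\le1$ and $K\ge\log N$.

**Assumption 2.** Each saturated sign is flipped independently with probability $(1-\kappa)/2$, where $0\le\kappa\le1$.

Our decoders do not use $\|\bar{\mathbf x}\|_2$, so in general $\tau$ is the ratio of the threshold to the norm. All parameters may depend on $N$, and "with high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

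Let $g\sim\mathcal N(0,1)$. As in [1], [7], define $\eta(g_i)=\mathbb E[s_i\mid g_i]$ and $\lambda=\mathbb E[\eta(g)g]$. Under Assumption 2,
$$\eta(g)=\kappa\operatorname{sign}(g)\mathbf 1_{\{|g|\ge\tau\}},\qquad\lambda=\kappa\sqrt{2/\pi}\,e^{-\tau^2/2},\qquad\kappa^2\le5\lambda^2 .$$
Lower bounds for $\kappa=0$ apply in particular to saturation rejection.

Put $q=\mathbb P(|g|<\tau)$ and $p=1-q$. Then $0.48\tau\le q\le0.8\tau$, $p>1/4$ and $\mathbb P(\tau/2\le|g|<\tau)\ge0.24\tau$. If $\tau M\ge K$, Chebyshev's inequality therefore gives, w.h.p.,
$$M_1\ge\tau M/3,\qquad\|\mathbf y_1\|_2^2\ge\tau^3M/20.\tag{2}$$

With unlimited computation, the signs save at most a constant factor.

**Lemma 1.** *Let Assumption 1 hold. If $M\ge6K/\tau$, then w.h.p. $\bar{\mathbf x}$ is the unique sparsest solution of $\mathbf\Phi_1\mathbf x=\mathbf y_1$. If $M\le K/\tau$ and $\bar{\mathbf x}$ is uniform on the unit sphere of $K$ given coordinates, then w.h.p. every decoder fails to recover it exactly, even with correct signs.*

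For $0<\alpha\le1$, call $\mathbf w$ an *$\alpha$-anchor* if a nonzero multiple of it equals $\mathbf u+\boldsymbol\xi$, where
$$\|\mathbf u\|_2\le1,\qquad|\mathbf u^\top\bar{\mathbf x}|\ge\alpha,\qquad\|\boldsymbol\xi\|_\infty\le\frac{\alpha}{8\sqrt K}.$$
The name is borrowed from [19].

**Lemma 2.** *There is an absolute constant $C_0$ such that, if Assumption 1 holds and $\tau M\ge C_0\alpha^{-2}K\log N$, then w.h.p. (1) recovers $\bar{\mathbf x}$ for all $\alpha$-anchors simultaneously.*

For the lower bound, let $K^2<N$ and $L=\log(N/K^2)$. Draw the support of $\bar{\mathbf x}$ uniformly among sets of size $K$. Draw its values from any distribution with $\|\bar{\mathbf x}\|_2=1$ and $\|\bar{\mathbf x}\|_\infty^2\le2/K$. Let $\mathbb P_1$ be the law of $(\mathbf\Phi,\mathbf y)$. Let $\mathbb P_0$ be the law under which $\mathbf\Phi$ and $\mathbf y$ have the same marginals but are independent.

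We call the signal *undetectable at degree $D$* if
$$\big(\mathbb E_1F-\mathbb E_0F\big)^2\le\frac{2K}{\sqrt N}\operatorname{Var}_0F\tag{3}$$
for every polynomial $F$ of degree at most $D$ in the entries of $\mathbf\Phi$. The coefficients of $F$ may be arbitrary square-integrable functions of $\mathbf y$.

Let $h_j$ be the orthonormal Hermite polynomials, and define
$$b_j=\mathbb E[\eta(g)h_j(g)],\qquad\Lambda_j=\mathbb E\big[\mathbb E[h_j(g_i)\mid y_i]^2\big],\qquad\psi(\rho)=\sum_{j\ge1}\Lambda_j\rho^j .$$
The next two lemmas hold whenever each $s_i$ is drawn independently given $g_i$, according to an odd function $\eta$.

**Lemma 3.** *For $0\le\rho\le1/2$,*
$$\psi(\rho)\le\tau^3\rho+10\tau\rho^2+4\sum_{j\ge1}b_j^2\rho^j .$$

**Lemma 4.** *If $1\le r\le K/4$ and $M\psi(2r/K)\le rL/2$, then the signal is undetectable at degree $rL$.*

All lemmas are proved in the Supplement. To state the main result, define for an integer $r\ge1$
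$$\Delta_r=\lambda^2+\tau^3+\frac{r\tau}{K},\qquad
\mathcal W_r=\{\mathbf\Phi_2^\top\mathbf s_2,\ \mathbf\Phi_1^\top\mathbf y_1\}\cup\{\mathbf w\in\mathbb Z^N:0<\|\mathbf w\|_1\le2r\}.$$
The list $\mathcal W_r$ has at most $2+(2N+1)^{2r}$ elements.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) There is an absolute constant $C$ such that, if $1\le r\le K$ and*
$$M\ge\frac{CK\log N}{\min\{\tau,\Delta_r\}},$$
*then w.h.p. (1) recovers $\bar{\mathbf x}$ for some $\mathbf w\in\mathcal W_r$, and $\bar{\mathbf x}$ is the sparsest of the outputs $\mathbf z/t$. If $M\ge CK\log N/\min\{\tau,\lambda^2\}$, the single choice $\mathbf w=\mathbf\Phi_2^\top\mathbf s_2$ suffices.*

*(ii) If $1\le r\le K/4$ and*
$$M\le\frac{KL}{80\,\Delta_r},$$
*then the signal is undetectable at degree $rL$.*

*Proof.* (i) We have $\tau M\ge CK\log N$, so (2), the first part of Lemma 1, and Lemma 2 with $\alpha=1$ all apply. Every output $\mathbf z/t$ solves $\mathbf\Phi_1\mathbf x=\mathbf y_1$. By Lemma 1, it is enough to find one successful $\mathbf w$.

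Let $\mathbf Q=\mathbf I-\bar{\mathbf x}\bar{\mathbf x}^\top$. We can write
$$\mathbf\Phi=\mathbf g\bar{\mathbf x}^\top+\mathbf G\mathbf Q,\tag{4}$$
where $\mathbf G$ is standard Gaussian and independent of $(\mathbf g,\mathbf s)$. If $\mathbf c\in\mathbb R^M$ is a function of $(\mathbf g,\mathbf s)$, then
$$\mathbf\Phi^\top\mathbf c=(\mathbf c^\top\mathbf g)\bar{\mathbf x}+\mathbf Q\mathbf G^\top\mathbf c,$$
and $\|\mathbf Q\mathbf G^\top\mathbf c\|_\infty\le2\|\mathbf c\|_2\sqrt{\log N}$ with probability at least $1-2/N$. On this event, $\mathbf\Phi^\top\mathbf c$ is a $1$-anchor provided that
$$(\mathbf c^\top\mathbf g)^2/\|\mathbf c\|_2^2\ge256K\log N.\tag{5}$$

At least one of $\lambda^2M$, $\tau^3M$ and $r\tau M/K$ is at least $(C/3)K\log N$. We treat the three cases in turn.

In the first case, take $\mathbf c=\mathbf s$. The sum $\mathbf s^\top\mathbf g$ has mean $\lambda M$ and variance at most $M$, so it exceeds $\lambda M/2$ w.h.p. Since $\|\mathbf s\|_2^2\le M$, (5) holds for large $C$. Thus $\mathbf\Phi_2^\top\mathbf s_2$ is a $1$-anchor. This also proves the last sentence of (i).

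In the second case, take $c_i=g_i\mathbf 1_{\{|g_i|<\tau\}}$. The left side of (5) equals $\|\mathbf y_1\|_2^2$. By (2), $\mathbf\Phi_1^\top\mathbf y_1$ is a $1$-anchor.

In the third case, let $\mathbf v$ keep the $r$ largest entries of $\bar{\mathbf x}$ in absolute value, so that $\|\mathbf v\|_2\ge\sqrt{r/K}$. Set
$$w_l=\operatorname{sign}(v_l)\big\lceil\sqrt r\,|v_l|/\|\mathbf v\|_2\big\rceil .$$
Then $\|\mathbf w\|_2\le2\sqrt r$, $\|\mathbf w\|_1\le2r$ and $\mathbf w^\top\bar{\mathbf x}\ge\sqrt r\|\mathbf v\|_2$. Hence $\mathbf w\in\mathcal W_r$ is an $\alpha$-anchor with $\alpha=\frac12\sqrt{r/K}$. Lemma 2 applies with this $\alpha$ when $C\ge12C_0$.

(ii) Bessel's inequality gives $\sum_jb_j^2\le\kappa^2\le5\lambda^2$. By Lemma 3,
$$\psi(2r/K)\le\frac{2r}K\Big(\tau^3+\frac{20r\tau}K+20\lambda^2\Big)\le\frac{40r\Delta_r}K .$$
Lemma 4 completes the proof. ∎

Suppose that $K\le N^{1/2-\varepsilon}$, so that $L\ge2\varepsilon\log N$. When $\Delta_r\le\tau$, the two parts of Theorem 1 agree up to a constant depending only on $\varepsilon$. When $\Delta_r>\tau$, part (i) is within a factor $O(\log N)$ of the unconditional bound in Lemma 1.

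Part (ii) bears on recovery because recovery implies detection. If $M\ge6K/\tau$, then under $\mathbb P_0$ the system $\mathbf\Phi_1\mathbf x=\mathbf y_1$ has no $K$-sparse solution w.h.p. Checking a decoder's output therefore distinguishes the two laws.

Degree $r\log N$ is the customary proxy for running time $N^{O(r)}$ [13], [15]. Part (ii) is a theorem about this class of tests, and it is evidence rather than proof for general algorithms. Lattice methods, for example, can exploit noise-free data when the amplitudes are discrete [20]. For this reason we allow continuously distributed amplitudes in the lower bound.

## III. Fast Algorithms for Random and Adversarial Flips

Now let an adversary who knows $\mathbf\Phi$ and $\bar{\mathbf x}$ flip up to $\beta M$ saturated signs. Such flips can cancel the correlation on which the linear loss relies. We therefore apply the linear loss to Hermite features as well.

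Let $\mathbf H_j(\phi)$ be the symmetric tensor of order $j$ with $\langle\mathbf H_j(\phi),\mathbf v^{\otimes j}\rangle=h_j(\phi^\top\mathbf v)$ for all unit vectors $\mathbf v$. Hermite orthogonality gives $\mathbb E\langle\mathbf H_j(\phi),\mathbf A\rangle^2\le\|\mathbf A\|_F^2$ for every tensor $\mathbf A$. Define
$$\mathbf T_j=\frac1M\sum_{i=1}^Ms_i\mathbf H_j(\phi_i),$$
so that $\mathbf T_1=\mathbf\Phi_2^\top\mathbf s_2/M$. Let $\mathbf T_j^{(R)}$ keep the $R$ largest entries of $\mathbf T_j$ in absolute value. Flattened and sparse moment tensors of this kind are used in learning theory [21], [22].

**Algorithm 1** (Recovery from a list of anchors)

**Input:** $\mathbf\Phi_1,\mathbf y_1,\mathbf\Phi_2,\mathbf s_2$, an integer $r$, an odd integer $k$.

1. Set $\mathcal W:=\mathcal W_r$.
2. For each odd $j$ with $3\le j\le k$ and each $R\le N^j$, flatten $\mathbf T_j^{(R)}$ to an $N\times N^{j-1}$ matrix. Add its left singular vectors to $\mathcal W$.
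3. For each $\mathbf w\in\mathcal W$, solve (1). Record $\mathbf z/t$ if the solution found has $t\ne0$.

**Output:** the sparsest recorded vector.

The algorithm solves $N^{O(r+k)}$ linear programs and singular value problems. For $k=1$ it is the decoder of Theorem 1.

The order $k$ that is needed depends on $\beta$. For odd $k$, put
$$d_k=\min_{P\text{ odd},\ \deg P\le k}\mathbb E|\operatorname{sign}(g)-P(g)|,\qquad\beta_k=\frac{1-d_k}2,$$
and let $P_k$ be a minimizing polynomial. Set $\beta_{-1}=0$ and $\eta_{-1}=\operatorname{sign}$.

**Lemma 5.** *The numbers $\beta_k$ increase strictly to $1/2$, with $\beta_1=\mathbb P(|g|>\sqrt{2\log2})\approx0.239$ and $\beta_3\approx0.30$. For each odd $k$, there is an odd function $\eta_k$, equal to $\pm1$ almost everywhere, such that $\mathbb E[\eta_k(g)h_j(g)]=0$ for all $j\le k$ and $\mathbb P(\eta_k(g)\ne\operatorname{sign}(g))=\beta_k$.*

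This is an instance of the $L^1$ duality used for agnostic learning in [23]. The number $\beta_1$ also appears as the threshold of $\ell_1$ decoding [24].

**Lemma 6.** *Fix $j$. There is $C_j$ such that, if $R\ge(\log N)^j$ and $M\ge C_jR\log N$, then w.h.p.*
$$\frac1M\sum_{i=1}^M|\langle\mathbf H_j(\phi_i),\mathbf A\rangle|\le2\|\mathbf A\|_F$$
*for all tensors $\mathbf A$ with at most $R$ nonzero entries.*

**Theorem 2.** *Let Assumption 1 hold. Fix an odd $k\ge1$ and $\beta\in(\beta_{k-2},\beta_k)$, and put*
$$\mu=\min\{K^k,\ K/\tau^3,\ K^2/\tau\}.$$

*(i) If $M\ge C_\beta\max\{K/\tau,\mu\}\log N$, then w.h.p. Algorithm 1 with $r=1$ returns $\bar{\mathbf x}$ for every choice of at most $\beta M$ flips.*

*(ii) There is a flipping rule that makes at most $\beta M$ flips with probability at least $1-e^{-2M(\beta-\beta_{k-2})^2}$ and has the following property. If $1\le r\le K/4$ and $M\le c_k\,\mu L/r^k$, then the signal is undetectable at degree $rL$.*

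*The positive constants $C_\beta$ and $c_k$ depend only on their subscripts.*

*Proof.* (i) As before, it suffices to find one successful $\mathbf w$. Let $\delta=\beta_k-\beta$.

The second and third anchors in the proof of Theorem 1 do not use the signs. They settle the cases $\mu=K/\tau^3$ and $\mu=K^2/\tau$. They also settle the case $\tau>\delta/4$, where $K/\tau^3\le16\delta^{-2}K/\tau$. We may thus assume that $\mu=K^k$ and $\tau\le\delta/4$.

W.h.p., $M_1\le\delta M/2$ and the average of $|\operatorname{sign}(g_i)-P_k(g_i)|$ is at most $d_k+\delta/2$. For every admissible choice of flips, it follows that
$$\begin{aligned}
\frac1M\sum_is_iP_k(g_i)&\ge\frac1M\sum_is_i\operatorname{sign}(g_i)-\frac1M\sum_i|\operatorname{sign}(g_i)-P_k(g_i)|\\
&\ge(1-\delta/2-2\beta)-(1-2\beta_k+\delta/2)=\delta .
\end{aligned}$$
Expand $P_k$ in odd Hermite polynomials. There is then $a\in(0,1]$, depending only on $\beta$, such that
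$$|\langle\mathbf T_j,\bar{\mathbf x}^{\otimes j}\rangle|\ge a$$
for some odd $j\le k$. The index $j$ may depend on the flips.

Let $R=\lceil2^{10}K^j/a^2\rceil$. For large $C_\beta$, the conclusion of Lemma 6 holds w.h.p. for all odd $j\le k$ with these values of $R$, and it does not involve the signs. It gives
$$\|\mathbf T_j^{(R)}\|_F^2=\langle\mathbf T_j,\mathbf T_j^{(R)}\rangle\le2\|\mathbf T_j^{(R)}\|_F .$$
Therefore
$$\|\mathbf T_j^{(R)}\|_F\le2,\qquad\|\mathbf T_j-\mathbf T_j^{(R)}\|_\infty\le\frac2{\sqrt R}\le\frac a{16K^{j/2}}.\tag{6}$$
(If $R>N^j$, then $\mathbf T_j^{(R)}=\mathbf T_j^{(N^j)}=\mathbf T_j$.) The entries of $\bar{\mathbf x}^{\otimes j}$ have $\ell_1$ norm at most $K^{j/2}$, so $|\langle\mathbf T_j^{(R)},\bar{\mathbf x}^{\otimes j}\rangle|\ge a/2$.

If $j=1$, then (6) shows that $\mathbf T_1$, and hence $\mathbf\Phi_2^\top\mathbf s_2$, is an $(a/4)$-anchor with $\mathbf u=\mathbf T_1^{(R)}/2$.

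If $j\ge3$, let $\mathbf U$ be the flattening of $\mathbf T_j^{(R)}$, with singular values $\sigma_l$ and left singular vectors $\mathbf u_l$. Then
$$\sum_l\sigma_l^2(\mathbf u_l^\top\bar{\mathbf x})^2=\|\mathbf U^\top\bar{\mathbf x}\|_2^2\ge a^2/4,\qquad\sum_l\sigma_l^2\le4 .$$
Thus some $\mathbf u_l$ is an $(a/4)$-anchor. In both cases Lemma 2 gives recovery, because it holds for all anchors simultaneously.

(ii) Set $s_i=\eta_{k-2}(g_i)$ on the saturated part. Lemma 5 and Hoeffding's inequality bound the number of flips.

The function $\eta$ is odd, so $b_j=0$ for even $j$. For odd $j<k$, orthogonality gives
$$b_j=-\mathbb E\big[\eta_{k-2}(g)h_j(g)\mathbf 1_{\{|g|<\tau\}}\big].$$
Hence $b_j^2\le q\le\tau$ for these $j$, and $b_1^2\le(q\tau)^2\le\tau^3$ if $k\ge3$. Also $\sum_{j\ge k}b_j^2\le1$. Lemma 3 now yields
$$\psi(\rho)\le5\tau^3\rho+18\tau\rho^2+4\rho^k\qquad(0\le\rho\le1/2).$$
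Thus $\psi(2r/K)\le(82+2^{k+2})r^{k+1}/\mu$, and Lemma 4 applies with $c_k=1/(164+2^{k+3})$. ∎

## IV. Numerical Examples

This section evaluates the bounds and reports no simulations. Let $\tau=K^{-\theta}$ and keep $r$ fixed. Table I lists the exponent of $K$ in the number of measurements, ignoring logarithms. The first row is Lemma 1. Every other entry is attained by Algorithm 1, and every entry larger than the one in the first row is matched by a low-degree lower bound.

**Table I.** Exponent of $K$ in the number of measurements for exact recovery.

| Setting | $\theta=1/4$ | $\theta=1/2$ | $\theta=1$ | $\theta=3/2$ | $\theta=2$ |
|---|---|---|---|---|---|
| Unlimited time, any signs | 1.25 | 1.5 | 2 | 2.5 | 3 |
| Random flips, $\lambda\ge\sqrt\tau$ | 1.25 | 1.5 | 2 | 2.5 | 3 |
| Random flips, $\lambda=K^{-1/2}$ | 1.75 | 2 | 2 | 2.5 | 3 |
| Adversarial flips, $\beta=0.23$ | 1.25 | 1.5 | 2 | 2.5 | 3 |
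| Adversarial flips, $\beta=0.25$ | 1.75 | 2.5 | 3 | 3 | 3 |
| Signs discarded | 1.75 | 2.5 | 3 | 3.5 | 4 |

Random flips are mild. For $\tau=0.01$ and flip probability $43\%$, we have $\lambda\approx0.11>\sqrt\tau$, so Theorem 1(i) gives the same bound as for correct signs. Adversarial flips are more harmful. For $\theta\le1$, raising their fraction from $23\%$ to $25\%$ moves the exponent from that of correct signs to that of rejection.

## V. Conclusion

The signs of saturated measurements are not needed to identify a sparse signal, but they let a linear program find it. In the low-degree model, discarding them multiplies the number of measurements by a factor of order $\min\{\tau^{-2},K\}$. The linear loss avoids this cost under random flips with $\lambda\ge\sqrt\tau$, and under adversarial flips below the fraction $\beta_1\approx0.239$. Our recovery results assume noise-free unsaturated values, and our lower bounds require $K^2\ll N$. We have not treated the problem outside these restrictions.

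## Supplement: Proofs of the Lemmas

**Proof of Lemma 1.** Almost surely, every square submatrix of $\mathbf\Phi$ is nonsingular. If $M\ge6K/\tau$, then (2) gives $M_1\ge2K$. The kernel of $\mathbf\Phi_1$ then contains no nonzero $2K$-sparse vector, which proves the first claim.

If $M\le K/\tau$, then $\mathbb EM_1\le0.8K$, so $M_1\le K-2$ w.h.p. Fix $\mathbf\Phi$, any randomness of the decoder, and a pattern $\mathbf s$ with at most $K-2$ zeros. Let $E$ be the set of signals on the sphere that have this pattern and are recovered. The map $\mathbf x\mapsto\mathbf\Phi_1\mathbf x$ is injective on $E$.

Within the $K$ given coordinates, the kernel of $\mathbf\Phi_1$ contains a plane. Rotations in this plane preserve both $\mathbf\Phi_1\mathbf x$ and the uniform measure. Almost every orbit is a circle, and it meets $E$ at most once. Thus $E$ has measure zero. There are finitely many patterns, so the second claim follows. ∎

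**Proof of Lemma 2.** We use Gordon's theorem [25]. Let $\mathbf\Gamma$ be an $m\times N$ standard Gaussian matrix and $S$ a closed subset of the unit sphere. With probability at least $1-e^{-u^2/2}$,
$$\min_{\mathbf v\in S}\|\mathbf\Gamma\mathbf v\|_2\ge\sqrt{m-1}-\omega(S)-u,$$
where $\omega(S)=\mathbb E\sup_{\mathbf v\in S}\phi^\top\mathbf v$ and $\phi\sim\mathcal N(\mathbf 0,\mathbf I)$.

Use (4) and condition on $\mathbf g$, with (2) in force. Let $\mathbf G_1$ consist of the unsaturated rows of $\mathbf G$, and let the rows of $\mathbf B$ be an orthonormal basis of $\mathbf y_1^\perp$. Then $\mathbf\Gamma=\mathbf B\mathbf G_1$ is standard Gaussian with $M_1-1$ rows. Moreover, $\mathbf\Phi_1\mathbf v$ is a multiple of $\mathbf y_1$ exactly when $\mathbf\Gamma\mathbf Q\mathbf v=\mathbf 0$. Take
$$S=\Big\{\frac{\mathbf Q\mathbf v}{\|\mathbf Q\mathbf v\|_2}:\ \|\mathbf v\|_2=1,\ \|\mathbf v\|_1\le2\sqrt K,\ \|\mathbf Q\mathbf v\|_2\ge\frac\alpha4\Big\}.$$
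Its width satisfies
$$\omega(S)\le8\alpha^{-1}\sqrt K\,\mathbb E\|\mathbf Q\phi\|_\infty\le8\alpha^{-1}\sqrt{2K\log(2N)} .$$
For large $C_0$, therefore, $\ker\mathbf\Gamma$ misses $S$ w.h.p. The rest of the argument is deterministic.

Let $\mathbf w$ be an $\alpha$-anchor. After rescaling, $\mathbf w=\mathbf u+\boldsymbol\xi$. Since $|\mathbf w^\top\bar{\mathbf x}|\ge7\alpha/8$, the vector $\mathbf z_0=\bar{\mathbf x}/\mathbf w^\top\bar{\mathbf x}$ is feasible. Suppose that $\mathbf z\ne\mathbf z_0$ is feasible with $\|\mathbf z\|_1\le\|\mathbf z_0\|_1$, and let $\mathbf v$ be the unit vector along $\mathbf z-\mathbf z_0$.

The $\ell_1$ norm of $\mathbf v$ off the support of $\bar{\mathbf x}$ is at most its $\ell_1$ norm on the support, so $\|\mathbf v\|_1\le2\sqrt K$. Since also $\mathbf\Gamma\mathbf Q\mathbf v=\mathbf 0$, we must have $\|\mathbf Q\mathbf v\|_2<\alpha/4$ and hence $|\bar{\mathbf x}^\top\mathbf v|\ge3/4$. Then
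$$|\mathbf w^\top\mathbf v|\ge|\mathbf u^\top\bar{\mathbf x}|\,|\bar{\mathbf x}^\top\mathbf v|-\|\mathbf Q\mathbf v\|_2-\|\boldsymbol\xi\|_\infty\|\mathbf v\|_1\ge\frac{3\alpha}4-\frac\alpha4-\frac\alpha4>0 .$$
This contradicts $\mathbf w^\top\mathbf z=\mathbf w^\top\mathbf z_0$. Finally, $\mathbf z$ determines $t$ because $\mathbf y_1\ne\mathbf 0$. ∎

**Proof of Lemma 3.** For $j\ge1$, put
$$e_j=\mathbb E\big[h_j(g)^2\mathbf 1_{\{|g|<\tau\}}\big],\qquad m_j=\mathbb E\big[h_j(g)\mathbf 1_{\{|g|\ge\tau\}}\big].$$
Since $\eta$ is odd, each event $\{y_i=\pm\tau\}$ has probability $p/2$. The integral of $h_j(g_i)$ over it is $(m_j\pm b_j)/2$. Hence
$$\Lambda_j=e_j+(m_j^2+b_j^2)/p .$$

We have $m_1=0$ and $e_1\le\tau^3$, so $\Lambda_1\le\tau^3+4b_1^2$.

For $j\ge2$, the inequality $|h_j(t)|\le e^{t^2/4}$ from [26] gives $e_j\le2\tau/\sqrt{2\pi}\le\tau$. Because $\mathbb Eh_j(g)=0$, Cauchy–Schwarz gives $m_j^2\le qe_j\le\tau$. Thus $\Lambda_j\le5\tau+4b_j^2$. The bound $\sum_{j\ge2}\rho^j\le2\rho^2$ finishes the proof. ∎

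**Proof of Lemma 4.** Let $D=\lfloor rL\rfloor$. For $\mathbf n=(n_1,\dots,n_M)$ with multi-indices $n_i\in\mathbb N^N$, let $h_{\mathbf n}(\mathbf\Phi)=\prod_ih_{n_i}(\phi_i)$ be the product Hermite polynomial. Write
$$F=\sum_{|\mathbf n|\le D}f_{\mathbf n}(\mathbf y)h_{\mathbf n}(\mathbf\Phi).$$
Then $\operatorname{Var}_0F\ge\sum_{\mathbf n\ne0}\mathbb Ef_{\mathbf n}^2$, and the term $\mathbf n=0$ has the same mean under both laws.

For a unit vector $\mathbf x$, the addition formula
$$h_j(\phi^\top\mathbf x)=\sum_{|n|=j}\sqrt{j!/n!}\;\mathbf x^nh_n(\phi)$$
implies $\mathbb E[h_n(\phi)\mid\phi^\top\mathbf x]=\sqrt{|n|!/n!}\,\mathbf x^nh_{|n|}(\phi^\top\mathbf x)$. Put $\zeta_j(y_i)=\mathbb E[h_j(g_i)\mid y_i]$. The law of $\mathbf y$ does not depend on $\bar{\mathbf x}$, so
$$\mathbb E_1[f_{\mathbf n}h_{\mathbf n}]=\mathbb E\Big[f_{\mathbf n}(\mathbf y)\prod_i\zeta_{|n_i|}(y_i)\Big]\cdot\mathbb E\prod_i\sqrt{|n_i|!/n_i!}\;\bar{\mathbf x}^{n_i}.$$

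Apply Cauchy–Schwarz in $\mathbf y$ and then in $\mathbf n$. Express the square of the last factor using an independent copy $\bar{\mathbf x}'$. The multinomial theorem then gives
$$(\mathbb E_1F-\mathbb E_0F)^2\le\operatorname{Var}_0F\cdot\big(\mathbb E\,\Pi(\bar{\mathbf x}^\top\bar{\mathbf x}')-1\big),$$
where $\Pi(\rho)$ is the part of degree at most $D$ of the series $(1+\psi(\rho))^M$. This polynomial has nonnegative coefficients, and $\Pi(0)=1$.

Let $J$ be the size of the intersection of the two supports. Then $|\bar{\mathbf x}^\top\bar{\mathbf x}'|\le2J/K$, and
$$\mathbb P(J=j)\le\binom Kj(K/N)^j\le e^{-jL}/j! .$$
For $1\le j\le r$, we have $\psi(2j/K)\le(j/r)\psi(2r/K)$, so $\Pi(2j/K)\le e^{jL/2}$. For $j>r$, the degree bound gives
$$\Pi(2j/K)\le(j/r)^D\,\Pi(2r/K)\le e^{(j-r)L+rL/2}.$$
In both cases $\mathbb P(J=j)\,\Pi(2j/K)\le e^{-L/2}/j!$. Summing over $j\ge1$ yields $\mathbb E\Pi-1\le2e^{-L/2}=2K/\sqrt N$, which is (3). ∎

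**Proof of Lemma 5.** The function $\operatorname{sign}-P_k$ has finitely many zeros. Put $\eta_k=\operatorname{sign}(\operatorname{sign}-P_k)$, which is odd. Differentiating the $L^1$ error at its minimum shows that $\eta_k$ is orthogonal to all odd polynomials of degree at most $k$. It is orthogonal to even polynomials by symmetry. Hence
$$\mathbb E[\eta_k(g)\operatorname{sign}(g)]=\mathbb E[\eta_k(g)(\operatorname{sign}(g)-P_k(g))]=d_k,$$
so $\eta_k$ differs from the sign with probability $\beta_k$. Density of polynomials gives $d_k\to0$.

By Descartes' rule, $\eta_k$ has at most $(k+1)/2$ sign changes $t_l$ on $(0,\infty)$. The odd polynomial $t\prod_l(t_l^2-t^2)$ has the sign of $\eta_k$, so it is not orthogonal to $\eta_k$. Its degree must therefore be exactly $k+2$. It follows that there are exactly $(k+1)/2$ sign changes. It also follows that $P_k$ is not optimal in degree $k+2$, so $d_{k+2}<d_k$.

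Put $u_l=t_l^2/2$. For $k=1$, orthogonality reads $e^{-u_1}=1/2$. For $k=3$, it reads
$$e^{-u_1}-e^{-u_2}=1/2,\qquad u_1e^{-u_1}=u_2e^{-u_2}.$$
This gives $t_1\approx0.933$, $t_2\approx1.959$ and $\beta_3=\mathbb P(t_1<|g|<t_2)\approx0.30$. ∎

**Proof of Lemma 6.** Let $\ell=\log N\ge3$. Define
$$Z=\sup_{\mathbf A}\Big|\sum_i\big(|\langle\mathbf H_j(\phi_i),\mathbf A\rangle|-\mathbb E|\langle\mathbf H_j(\phi_i),\mathbf A\rangle|\big)\Big|,$$
where $\mathbf A$ has at most $R$ nonzero entries and $\|\mathbf A\|_F\le1$. Each expectation is at most one, so it suffices to show that $Z\le M$ w.h.p.

Let $\mathbf W=\sum_i\epsilon_i\mathbf H_j(\phi_i)$ with independent random signs $\epsilon_i$. Symmetrization and contraction [27, Lemma 6.3 and Theorem 4.12] each cost a factor two. Since $\mathbf W$ has $N^j$ entries and $N^{j/\ell}=e^j$,
$$\|Z\|_{L^\ell}\le4\sqrt R\,\big\|\max_I|W_I|\big\|_{L^\ell}\le4e^j\sqrt R\,\max_I\|W_I\|_{L^\ell}.$$

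Each entry of $\mathbf H_j(\phi)$ is a polynomial of degree $j$ with $L^2$ norm at most one. By Gaussian hypercontractivity [28], its $L^\ell$ norm is at most $\ell^{j/2}$. For independent copies $X_i$ of a centered variable $X$, Rosenthal's inequality [29, Theorem 4.1] gives
$$\Big\|\sum_{i\le M}X_i\Big\|_{L^\ell}\le C\big(\sqrt{\ell M}\,\|X\|_{L^2}+\ell M^{1/\ell}\|X\|_{L^\ell}\big).$$
Taking $C_j\ge1$, we have $M\ge\ell^{j+1}$, and hence $\ell^{1+j/2}M^{1/\ell}\le e^{j+1}\sqrt{\ell M}$. Therefore $\|Z\|_{L^\ell}\le C_j'\sqrt{R\ell M}$, which is at most $M/e$ for large $C_j$. Markov's inequality gives $\mathbb P(Z>M)\le1/N$. ∎

## References

[1] F. He, X. Huang, Y. Liu, and M. Yan, "Fast signal recovery from saturated measurements by linear loss and nonconvex penalties," arXiv:1809.09219.

[2] J. Laska, P. Boufounos, M. Davenport, and R. Baraniuk, "Democracy in action: Quantization, saturation, and compressive sensing," *Appl. Comput. Harmon. Anal.*, 2011.

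[3] C. Daskalakis, D. Rohatgi, and M. Zampetakis, "Truncated linear regression in high dimensions," arXiv:2007.14539.

[4] S. Foucart and T. Needham, "Sparse recovery from saturated measurements," *Inf. Inference*, 2017.

[5] J. Liu and S. Wright, "Robust dequantized compressive sensing," arXiv:1207.0577.

[6] X. Huang et al., "Mixed one-bit compressive sensing with applications to overexposure correction for CT reconstruction," arXiv:1701.00694.

[7] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," arXiv:1202.1212.

[8] P. Abdalla, D. Freeman, J. Ramos, and M. Taylor, "On sharp stable recovery from clipped and folded measurements," arXiv:2506.20054.

[9] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," arXiv:2402.15409.

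[10] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," *COLT*, 2024.

[11] G. Arpino and R. Venkataramanan, "Statistical-computational tradeoffs in mixed sparse linear regression," arXiv:2303.02118.

[12] M. Lou, G. Bresler, and A. Pananjady, "Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs," arXiv:2510.07250.

[13] D. Kunisky, A. Wein, and A. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

[14] A. Damian, L. Pillaud-Vivien, J. Lee, and J. Bruna, "Computational-statistical gaps in Gaussian single-index models," *COLT*, 2024.

[15] Y. Ding, D. Kunisky, A. Wein, and A. Bandeira, "Subexponential-time algorithms for sparse PCA," *Found. Comput. Math.*, 2024.

[16] D. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," *COLT*, 2012.

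[17] L. Demanet and P. Hand, "Scaling law for recovering the sparsest element in a subspace," *Inf. Inference*, 2014.

[18] L. Jacques and T. Feuillen, "The importance of phase in complex compressive sensing," *IEEE Trans. Inf. Theory*, 2021.

[19] S. Bahmani and J. Romberg, "Phase retrieval meets statistical learning theory: A flexible convex relaxation," *AISTATS*, 2017.

[20] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," *NeurIPS*, 2018.

[21] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis, "Agnostic proper learning of halfspaces under Gaussian marginals," *COLT*, 2021.

[22] S. Zeng and J. Shen, "Attribute-efficient PAC learning of low-degree polynomial threshold functions with nasty noise," arXiv:2306.00673.

[23] I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis, "The optimality of polynomial regression for agnostic learning under Gaussian marginals," arXiv:2102.04401.

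[24] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," *STOC*, 2007.

[25] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 1988.

[26] J. Indritz, "An inequality for Hermite polynomials," *Proc. Amer. Math. Soc.*, 1961.

[27] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[28] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[29] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.
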